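# CONDITIONAL INDEPENDENCE OVER FIELDS: COMPLETENESS OF TWO AXIOMS, AND UNDECIDABILITY FOR NORMALIZED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Malvestuto proved that conditional independence in semifield-valued distribution functions always obeys the symmetry and decomposition axioms, and that weak union can fail if the semifield is not metric. We determine how far this result can be improved for non-metric semifields, which are exactly the fields. Variables have finite domains of unrestricted size. We first show that, over every field, the two axioms are complete. We then consider *normalized* functions, whose values sum to 1; over the reals these are the signed probability distributions. For them the two axioms remain complete as long as every premise has a nonempty conditioning set. However, one premise with an empty conditioning set makes the implication problem undecidable, over every field. Finally, two fields have the same valid implications for normalized functions *if and only if* the same finite systems of integer polynomial equations are solvable in them.

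*Keywords:* conditional independence, semifield, signed distribution, implication problem, undecidability

*Classification:* 60A05, 68T37, 03D35

## 1. INTRODUCTION

Net flows, signed probabilities and parities can be added and multiplied like frequencies, but their totals may cancel. Such data fall within the framework of Malvestuto [8, 9], in which a function $f$ of discrete variables takes its values in a semifield. There, $X$ and $Y$ are independent given $Z$ if the marginals of $f$ satisfy

$$f(x,y,z)\,f(z)=f(x,z)\,f(y,z)\qquad\text{for all }x,y,z. \tag{1}$$

Theorems 3.2, 3.8 and 3.9 and Example 3.3 of [9] can be summarized as follows.

**Theorem 1.1.** (Malvestuto [9]) Over every semifield, conditional independence satisfies symmetry and decomposition. Over metric semifields it also satisfies weak union and contraction. Weak union fails over GF(2).

A semifield that is not metric is a field. For fields, then, Theorem 1.1 supplies two inference rules, and we ask which others can be added. Throughout, domains are finite but their sizes are not fixed in advance. The first answer (Theorem 3.2) comes from an elementary family of examples.

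> Over every field, each valid implication between conditional independences follows from symmetry and decomposition.

These examples have grand total 0, and further rules become valid if the grand total is required to be 1. Our main result (Theorems 3.4 and 6.2) is that those rules cannot be listed effectively. Call a statement *unconditional* if its conditioning set is empty.

> For normalized functions over any field, symmetry and decomposition are complete for implications with no unconditional premise. The valid implications with exactly one unconditional premise are not recursively enumerable.

The same construction shows how the rules depend on the field (Theorem 7.1).

> Every finite system of integer polynomial equations can be translated into an implication that fails for normalized functions over precisely those fields in which the system is solvable.

For instance, some pattern of independences occurs in a real signed probability distribution but in no rational one.

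Earlier work on the implication problem mostly concerns values that cannot cancel. For probability distributions, Studený [13] excluded a finite axiomatization, and Li [7] and Kühne and Yashfe [6] proved undecidability. For database relations, undecidability is due to Herrmann [5]. Barlag et al. [1] asked how the axioms depend on the underlying semiring. Hannula [4] proved the semigraphoid axioms for positive, multiplicatively cancellative semirings.

These results do not settle the case of fields. Admitting negative values removes valid implications, and by Theorem 3.2 it can remove all nontrivial ones. Like [5, 6, 7], we ultimately reduce from a word problem for finite structures. The new step is to use cancellation to compare the supports of several functions stored inside a single one. Theorem 7.1 is a universality theorem in the tradition of Mnëv [11]. The closest result known to us is Boege's [2], which concerns Gaussian independence, defined by minors of symmetric matrices.

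Section 2 fixes the notation, and Section 3 contains the completeness theorems. Section 4 shows how to store several functions in one, and Section 5 uses this to encode finite algebras. Undecidability follows in Section 6 and the dependence on the field in Section 7. Section 8 lists some remaining questions.

## 2. PRELIMINARIES

### 2.1. Semifields and fields

A *semifield* is a commutative semiring in which $0\ne1$, zero is absorbing, and every nonzero element is invertible. It is *metric* if $a+b=0$ forces $a=b=0$.

**Remark 2.1.** A semifield is non-metric if and only if it is a field. Indeed, if $a+b=0$ with $a\neq0$, then $cba^{-1}$ is an additive inverse of $c$ for every $c$. The converse is clear.

From now on, $F$ is a field.

### 2.2. Distribution functions

Every variable has a finite nonempty domain. A *distribution function* on a finite set $V$ of variables is a map $f$ from the $V$-tuples to $F$. Its *support* $\|f\|$ is the set of tuples at which it is nonzero.

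For $X\subseteq V$, the *marginal* $f^{\downarrow X}$ is obtained by summing out the other variables. If $x$ is an $X$-tuple, we abbreviate $f^{\downarrow X}(x)$ to $f(x)$. The *norm* of $f$ is $f^{\downarrow\emptyset}$, and $f$ is *normalized* if its norm is 1.

If $f(x)\ne0$, then $x$ extends to a tuple in $\|f\|$. The converse can fail.

### 2.3. Statements and implications

A *statement* is an expression $X\perp\!\!\!\perp Y\mid Z$, where $X,Y,Z\subseteq V$ are disjoint and $X,Y$ are nonempty. It *holds* in $f$ if (1) is true. Since (1) is homogeneous, our results on normalized functions apply equally to functions of nonzero norm.

An *implication* $\Sigma\Rightarrow\sigma$ consists of a finite set $\Sigma$ of statements, the *premises*, and a statement $\sigma$. A *counterexample* is a distribution function, on any finite domains, in which all premises hold and $\sigma$ fails. We write

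- $\mathrm{Val}(F)$ for the set of implications with no counterexample over $F$;
- $\mathrm{Val}_1(F)$ for the set of implications with no normalized counterexample over $F$.

The *symmetry* axiom exchanges $X$ and $Y$, and the *decomposition* axiom replaces $Y$ by a nonempty subset. We say that $X'\perp\!\!\!\perp Y'\mid Z'$ *subsumes* $X\perp\!\!\!\perp Y\mid Z$ if $Z'=Z$ and, possibly after exchanging $X'$ and $Y'$, one has $X\subseteq X'$ and $Y\subseteq Y'$. Thus $\sigma$ is derivable from $\Sigma$ by the two axioms exactly when some member of $\Sigma$ subsumes $\sigma$.

**Remark 2.2.** Every statement holds in a product of one-variable functions, because each variable contributes the same two factors to both sides of (1).

**Remark 2.3.** Suppose that no value of the variable $C$ occurs both in $\|f_1\|$ and in $\|f_2\|$. Then a statement with $C\in Z$ holds in $f_1+f_2$ if and only if it holds in both $f_1$ and $f_2$. Indeed, for each $z$, one of the two functions contributes zero to all four entries of (1).

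## 3. COMPLETENESS OF SYMMETRY AND DECOMPOSITION

**Lemma 3.1.** For every statement $\sigma$ on $V$ there is a distribution function over $F$ in which exactly the statements subsuming $\sigma$ fail. It has norm 0, and each variable has at most three values.

*Proof.* Let $\sigma$ be $X\perp\!\!\!\perp Y\mid Z$, and let $W=V-Z$. Give the variables in $X$, $Y$ and $Z$ the domains $\{a,\bar a,b\}$, $\{a,b,\bar b\}$ and $\{a,\bar a\}$, respectively. Give all other variables the domain $\{a,b\}$.

Let $\delta_c$ be the indicator of the value $c$, and put $\chi_a=\delta_a-\delta_{\bar a}$ and $\chi_b=\delta_b-\delta_{\bar b}$. Each $\chi$ sums to 0. Define

$$g_1=\prod_{A\in X}\chi_a(A)\prod_{A\in W-X}\delta_a(A),\qquad g_2=\prod_{A\in Y}\chi_b(A)\prod_{A\in W-Y}\delta_b(A),$$

$$f=(g_1+g_2)\prod_{A\in Z}\chi_a(A).$$

Since $X$ and $Y$ are nonempty, $f^{\downarrow Z}$ is identically zero, and so $f$ has norm 0. Consider a statement $X'\perp\!\!\!\perp Y'\mid Z'$.

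*Case 1: some $C\in Z$ is not in $Z'$.* Every marginal of $f$ that omits $C$ vanishes. The set $Z'$ omits $C$, and so does at least one of $X'\cup Z'$ and $Y'\cup Z'$. Hence both sides of (1) are zero.

*Case 2: $Z$ is a proper subset of $Z'$.* Each of the two summands of $f$ is a product of one-variable functions, and they use different values of any $C\in Z'-Z$. The statement holds by Remarks 2.2 and 2.3.

*Case 3: $Z'=Z$.* The left-hand side of (1) is zero. Let $S$ be a nonempty subset of $W$. Then $g_1^{\downarrow S}\neq0$ exactly when $X\subseteq S$, and $g_2^{\downarrow S}\ne0$ exactly when $Y\subseteq S$. These two marginals have disjoint supports, and the factor depending on $Z$ is $\pm1$. So the right-hand side is somewhere nonzero exactly when each of $X'$ and $Y'$ contains $X$ or $Y$. As $X'$ and $Y'$ are disjoint, this means that the statement subsumes $\sigma$. □

**Theorem 3.2.** For every field $F$, the implication $\Sigma\Rightarrow\sigma$ belongs to $\mathrm{Val}(F)$ if and only if $\sigma$ is derivable from $\Sigma$ by symmetry and decomposition.

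*Proof.* (*If*) By Theorem 1.1. (*Only if*) If no premise subsumes $\sigma$, Lemma 3.1 provides a counterexample. □

Normalization creates new rules.

**Example 3.3.** If $f$ is normalized and $A\perp\!\!\!\perp BC\mid\emptyset$ holds, then

$$f(a,b,c)f(c)=f(a)f(b,c)f(c)=f(a,c)f(b,c),$$

so $A\perp\!\!\!\perp B\mid C$ holds. By Theorem 3.2, this implication lies in $\mathrm{Val}_1(F)-\mathrm{Val}(F)$.

Every new rule needs an unconditional premise.

**Theorem 3.4.** Suppose that no member of $\Sigma$ is unconditional. For every field $F$, the implication $\Sigma\Rightarrow\sigma$ belongs to $\mathrm{Val}_1(F)$ if and only if $\sigma$ is derivable from $\Sigma$ by symmetry and decomposition.

*Proof.* Only necessity needs proof. Suppose that no premise subsumes $\sigma$, and take $f$ from Lemma 3.1. Add a new value $o$ to every domain and extend $f$ by zero. Let $f'$ be the sum of $f$ and the indicator of $(o,\dots,o)$. Then $f'$ is normalized.

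By Remarks 2.2 and 2.3, $f$ and $f'$ satisfy the same statements with nonempty conditioning set. So $f'$ satisfies $\Sigma$, and we are done unless $\sigma$ is $X\perp\!\!\!\perp Y\mid\emptyset$. In that case take $x=(a,\dots,a)$ and $y=(o,\dots,o)$. Then $f'(x,y)=0$ and $f'(x)f'(y)=1$, so $\sigma$ fails. □

## 4. TABLE SYSTEMS

A *table system* on a set $U$ of variables consists of a finite nonempty set of symbols $p,q,r,\dots$ and finitely many constraints of the following kinds:

- **(C1)** $p^{\downarrow X}=q^{\downarrow X}$, where $\emptyset\ne X\subseteq U$;
- **(C2)** $p=p^{\downarrow X}\,p^{\downarrow U-X}$, where $\emptyset\ne X\subsetneq U$;
- **(C3)** $\|p\|\cap\|q\|\subseteq\|r\|$.

The symbols in a constraint may coincide, so $\|p\|\subseteq\|r\|$ is a case of (C3). A *solution* over $F$ chooses domains for the variables in $U$ and assigns to each symbol a normalized function on $U$, called its *table*, so that all constraints hold.

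We translate a table system into statements about a single function. Each table will be obtained by conditioning on an auxiliary variable, in the manner of Dawid's regime indicators [3]. What is special to fields is that an auxiliary variable can have a value whose marginal is 0 but whose slice is nonzero.

Fix $A_0\in U$. Introduce a new variable $B_p$, a *selector*, for each symbol $p$. Introduce a new variable $C$ for each constraint (C1) or (C2), and two new variables $C,C'$ for each constraint (C3). These are the *connectors*; different constraints have different connectors. Let $\mathcal B$ and $\mathcal C$ be the sets of selectors and connectors.

Let $\Gamma$ consist of the unconditional statement

$$\mathcal B\perp\!\!\!\perp \mathcal C\cup\{A_0\}\mid\emptyset \tag{2}$$

together with the following statements for each constraint.

For (C1):
$$X\perp\!\!\!\perp C\mid B_p,\qquad X\perp\!\!\!\perp B_p\mid C,\qquad X\perp\!\!\!\perp B_q\mid C,\qquad X\perp\!\!\!\perp C\mid B_q.$$

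For (C2):
$$U\perp\!\!\!\perp C\mid B_p,$$
$$X\perp\!\!\!\perp U-X\mid B_pC. \tag{3}$$

For (C3):
$$U\perp\!\!\!\perp C\mid B_p,\qquad U\perp\!\!\!\perp B_p\mid C,\qquad U\perp\!\!\!\perp B_r\mid C,$$
$$U\perp\!\!\!\perp C'\mid B_q,\qquad U\perp\!\!\!\perp B_q\mid C',\qquad U\perp\!\!\!\perp B_r\mid C',$$
$$C\perp\!\!\!\perp C'\mid U\cup\{B_r\}. \tag{4}$$

The unnumbered statements will be called *transfers*. Each has the form $Y\perp\!\!\!\perp D'\mid D$, where $Y\subseteq U$, one of $D,D'$ is a selector, and the other is a connector.

**Lemma 4.1.** Let $f$ be a normalized function satisfying $\Gamma$. For each symbol $p$, let $b_p$ be a value of $B_p$ with $f(b_p)\neq0$. Then the functions $p(t)=f(t,b_p)/f(b_p)$ on $U$ form a solution of the table system.

*Proof.* Choose also, for every connector, a value with nonzero marginal. This is possible because the norm is 1. For $J\subseteq\mathcal B\cup\mathcal C$, let $d_J$ be the $J$-tuple of chosen values, and put

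$$g_J(t)=f(t,d_J)\Big/\prod_{D\in J}f(d_D).$$

Thus $g_{B_p}=p$, and $p$ is normalized. By (2) and decomposition, $f(d_D,d_{D'})=f(d_D)f(d_{D'})$ whenever one of $D,D'$ is a selector and the other is a connector. Hence a transfer $Y\perp\!\!\!\perp D'\mid D$ yields

$$g_{DD'}^{\downarrow Y}=g_D^{\downarrow Y}. \tag{5}$$

For (C1), the four transfers show that $p$, $g_{B_pC}$, $g_C$, $g_{B_qC}$ and $q$ have the same marginal on $X$.

For (C2), the transfer gives $g_{B_pC}=p$, and then (3) gives $p=p^{\downarrow X}p^{\downarrow U-X}$.

For (C3), the transfers give $g_{B_rC}=g_C=p$ and $g_{B_rC'}=g_{C'}=q$. Then (4) gives $g_{B_rCC'}\,r=pq$. So $r$ is nonzero wherever both $p$ and $q$ are. □

**Lemma 4.2.** Consider a solution in which all tables have the same marginal on $A_0$, and let $e$ be one of its symbols. There is a normalized function $f$ satisfying $\Gamma$, with selectors and connectors of domain $\{0,1\}$, such that for every $U$-tuple $t$

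$$f(t,B_e=1)=e(t),\qquad f(t,B_e=0)=0.$$

*Proof.* Write $1_J$ for the $J$-tuple of ones. Given any functions $g_J$ on $U$, one for each $J\subseteq\mathcal B\cup\mathcal C$, Möbius inversion provides exactly one $f$ such that

$$f(t,1_J)=g_J(t)\qquad\text{for all }t\text{ and }J.$$

We set $g_\emptyset=e$ and $g_{B_p}=p$ for every symbol $p$. This gives norm 1 and the two equalities of the lemma. For each constraint we make the following assignments.

- For (C1), let $g_C=g_{B_pC}=g_{B_qC}=p$.
- For (C2), let $g_{B_pC}=p$ and $g_C=p^{\downarrow X}e^{\downarrow U-X}$.
- For (C3), let $s$ equal $pq/r$ on $\|r\|$ and 0 elsewhere, so that $sr=pq$ everywhere. Let
$$g_C=g_{B_pC}=g_{B_rC}=p,\qquad g_{C'}=g_{B_qC'}=g_{B_rC'}=q,\qquad g_{CC'}=g_{B_rCC'}=s.$$

Each index set in this list contains a connector of its own constraint and no connector of another, so the assignments do not conflict. For the remaining $J\subseteq\mathcal C$, set $g_J=0$. For all other remaining $J$, set $g_J=g_{J\cap\mathcal C}$. We now check $\Gamma$.

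*Statement (2).* All tables, and all the functions $p^{\downarrow X}e^{\downarrow U-X}$, have the same marginal on $A_0$. Also $g_{B_rCC'}=g_{CC'}$. Therefore $g_J^{\downarrow A_0}=g_{J\cap\mathcal C}^{\downarrow A_0}$ for every $J$. By uniqueness in Möbius inversion, the marginal of $f$ on $\mathcal B\cup\mathcal C\cup\{A_0\}$ is the product of the indicator of $1_{\mathcal B}$ and $f^{\downarrow\mathcal C\cup\{A_0\}}$. So (2) holds.

*Transfers.* For a transfer $Y\perp\!\!\!\perp D'\mid D$, the functions $g_\emptyset,g_D,g_{D'},g_{DD'}$ are normalized. Hence $f^{\downarrow DD'}$ is the indicator of $(1,1)$. For $D=0$, both sides of (1) therefore vanish. For $D=1$ and either value of $D'$, equation (1) reduces to (5), which our assignments satisfy.

*Statement (3).* The slices of $f^{\downarrow U\cup\{B_p,C\}}$ at $(B_p,C)=(1,1),(1,0),(0,1),(0,0)$ are

$$p,\qquad 0,\qquad g_C-p,\qquad e-g_C.$$

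The first satisfies (1) by (C2). Each of the others has zero marginal on $X$ or on $U-X$, and hence also norm 0. For these slices both sides of (1) vanish.

*Statement (4).* Fix a $U$-tuple $t$ and a value of $B_r$, and consider the resulting $2\times2$ table in $C,C'$. Each of the four equations (1) says that its determinant is zero, so it suffices to check $C=C'=1$. For $B_r=1$ the equation is $s(t)r(t)=p(t)q(t)$. For $B_r=0$ the left-hand side has the factor $(g_{CC'}-g_{B_rCC'})(t)=0$, and the right-hand side has the factor $(g_C-g_{B_rC})(t)=0$. □

## 5. ENCODING FINITE ALGEBRAS

A *specification* consists of finitely many operation symbols, possibly of arity 0, and two finite sets of pairs of terms in indeterminates $\xi_1,\dots,\xi_k$, where $k\ge1$. Pairs in the first set are *identities* $\tau=\tau'$. Pairs in the second are *equalities in law* $\tau\approx\tau'$.

Let $Q$ be a finite nonempty algebra for these symbols, and let $\mu_1,\dots,\mu_k:Q\to F$ each sum to 1. The *law* of a term $\tau$ is the function on $Q$ given by

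$$\gamma\longmapsto\sum_{\tau(\gamma_1,\dots,\gamma_k)=\gamma}\mu_1(\gamma_1)\cdots\mu_k(\gamma_k).$$

We call $(Q,\mu_1,\dots,\mu_k)$ a *model over $F$* if the identities hold in $Q$ and the two terms of each equality in law have the same law. The *order* of the model is $|Q|$.

**Theorem 5.1.** There is an algorithm that turns a specification into an implication $\Sigma\Rightarrow\sigma$ with exactly one unconditional premise, such that the following hold for every field $F$.

(a) If the specification has a model over $F$ of odd order greater than 1, then the implication has a normalized counterexample over $F$.

(b) If the implication has a normalized counterexample over $F$, then the specification has a model over $F$ of order greater than 1.

The proof occupies the rest of this section.

### 5.1. The construction

Let $U=\{A_0,A_1,\dots,A_N\}$ and $I=\{A_1,\dots,A_k\}$. An *atom* is a formal equation of one of two forms:

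- $A_j=A_i$, where $i\ne j$;
- $A_j=\omega(A_{i_1},\dots,A_{i_n})$, where $\omega$ is an operation symbol and $j,i_1,\dots,i_n$ are distinct and nonzero.

In both cases $A_j$ is the *output* and the other variables are the *inputs*.

A *program* $\Pi(\tau,\tau')$ is a list of atoms with outputs $A_{k+1},\dots,A_N$, in this order, that has two properties. First, the inputs of the atom with output $A_j$ lie among $A_1,\dots,A_{j-1}$. Second, in every algebra the atoms force $A_{N-1}=\tau(A_1,\dots,A_k)$ and $A_N=\tau'(A_1,\dots,A_k)$.

Programs exist for all large $N$: evaluate the subterms in turn, and use atoms of the first form to duplicate arguments and to pad the list. Fix $N$ and programs $\Pi(\tau,\tau')$ and $\Pi(\tau',\tau)$ for all pairs in the specification. We also require $N\ge k+2$, and $N\geq n+2$ for every arity $n$.

The table system has symbols $u,v,e$, a symbol $r_\alpha$ for each atom $\alpha$, and the further symbols introduced below. Its constraints are as follows.

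**(T1)** The tables $u$ and $v$ satisfy (C2) for every singleton $X$, and $\|v\|\subseteq\|u\|$.

**(T2)** For every atom $\alpha$, with variable set $X$ and output $A_j$,
$$\|r_\alpha\|\subseteq\|u\|,\qquad r_\alpha=r_\alpha^{\downarrow X}r_\alpha^{\downarrow U-X},\qquad r_\alpha^{\downarrow U-A_j}=u^{\downarrow U-A_j}.$$

**(T3)** We require $\|r_\alpha\|\cap\|r_{\alpha'}\|\subseteq\|r_{\alpha''}\|$ for all triples of atoms of the following kinds.

- *Reversal:* $\alpha$ and $\alpha'$ are both $A_i=A_j$, and $\alpha''$ is $A_j=A_i$.
- *Substitution:* $\alpha$ contains $A_i$ but not $A_l$, the atom $\alpha'$ is $A_l=A_i$, and $\alpha''$ is $\alpha$ with $A_l$ in place of $A_i$.
- *Uniqueness:* $\alpha$ and $\alpha'$ have the same right-hand side and distinct outputs $A_i,A_j$, and $\alpha''$ is $A_i=A_j$.

**(T4)** Each identity $\tau=\tau'$ has its own symbol $p$, with $p^{\downarrow I}=u^{\downarrow I}$. We require $\|p\|\subseteq\|r_\alpha\|$ for every $\alpha$ in $\Pi(\tau,\tau')$, and also for the atom $A_N=A_{N-1}$.

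**(T5)** Each equality in law $\tau\approx\tau'$ has its own symbols $p,q$, with
$$p^{\downarrow I}=q^{\downarrow I}=v^{\downarrow I},\qquad p^{\downarrow A_N}=q^{\downarrow A_N}.$$
We require $\|p\|\subseteq\|r_\alpha\|$ for every $\alpha$ in $\Pi(\tau',\tau)$, and $\|q\|\subseteq\|r_\alpha\|$ for every $\alpha$ in $\Pi(\tau,\tau')$.

**(T6)** For distinct $i,j\in\{0,1,2\}$, the tables $e$ and $r_{A_i=A_j}$ have the same marginal on $A_iA_j$.

Let $\Gamma$ be the translation of this system given in Section 4. The set $\Sigma$ consists of $\Gamma$ and the two statements

$$A_0\perp\!\!\!\perp A_1\mid A_2B_e,\qquad A_0\perp\!\!\!\perp A_2\mid A_1B_e. \tag{6}$$

The conclusion $\sigma$ is $A_0\perp\!\!\!\perp A_1\mid B_e$. The only unconditional premise is (2).

### 5.2. From a model to a counterexample

*Proof of Theorem 5.1(a).* Since $|Q|$ is odd, there is a function $\varepsilon:Q\to\{1,-1\}$ with sum 1. Give every $A_i$ the domain $Q$, and write $t=(t_0,\dots,t_N)$. Define

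$$u(t)=\prod_{i=0}^N\varepsilon(t_i),\qquad v(t)=\varepsilon(t_0)\prod_{i=1}^k\mu_i(t_i)\prod_{i=k+1}^N\varepsilon(t_i).$$

If $\alpha$ has output $A_j$, let $r_\alpha(t)=\prod_{i\ne j}\varepsilon(t_i)$ when $t$ satisfies $\alpha$ in $Q$, and let $r_\alpha(t)=0$ otherwise. These tables are normalized. The table $u$ has full support, and $\|r_\alpha\|$ is the solution set of $\alpha$. Constraints (T1)–(T3) follow.

Let each table in (T4) and (T5) vanish outside the solution set of its program. On that set, let it equal $\varepsilon(t_0)u(t_1,\dots,t_k)$ in (T4), and $\varepsilon(t_0)v(t_1,\dots,t_k)$ in (T5). Every $(t_0,\dots,t_k)$ has exactly one extension satisfying a given program, so these tables are normalized and have the required marginals on $I$. The extra inclusion in (T4) holds because the identity holds in $Q$. In (T5), the two marginals on $A_N$ are the laws of $\tau$ and $\tau'$, which agree.

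Finally, let $e(\gamma,\dots,\gamma)=\varepsilon(\gamma)$, and let $e$ vanish off the diagonal. Then (T6) holds.

Every table has marginal $\varepsilon$ on $A_0$; here we use that $A_0$ occurs only in atoms of the first form. Lemma 4.2 therefore gives a normalized $f$ satisfying $\Gamma$, whose slices on $U$ at $B_e=1$ and $B_e=0$ are $e$ and 0.

Since $e$ is supported on the diagonal, (6) holds. For distinct $\gamma,\gamma'\in Q$ we have

$$e^{\downarrow A_0A_1}(\gamma,\gamma')=0\ne\varepsilon(\gamma)\varepsilon(\gamma').$$

Hence $\sigma$ fails. □

### 5.3. From a counterexample to a model

Consider any solution of the table system. By (T1) and repeated marginalization, each of $u$ and $v$ is the product of its one-variable marginals. Put $\Delta_i=\|u^{\downarrow A_i}\|$. These sets are nonempty, and

$$\|u\|=\Delta_0\times\dots\times\Delta_N,\qquad \|v^{\downarrow A_i}\|\subseteq\Delta_i.$$

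We regard the $\Delta_i$ as disjoint sets and call them *parts*.

**Lemma 5.2.** There are a finite algebra $Q$ and a map $h:\Delta_0\cup\dots\cup\Delta_N\to Q$ that maps each part onto $Q$, such that for every atom $\alpha$ and every $t\in\|u\|$

$$t\in\|r_\alpha\|\iff (h(t_0),\dots,h(t_N))\text{ satisfies }\alpha\text{ in }Q.$$

*Proof.* Let $\alpha$ have variable set $X$, and put $R_\alpha=\|r_\alpha^{\downarrow X}\|$. By (T2),

$$\|r_\alpha\|=R_\alpha\times\prod_{A_i\notin X}\Delta_i,\qquad R_\alpha\subseteq\prod_{A_i\in X}\Delta_i.$$

So the inclusions (T3) can be read as rules about the relations $R_\alpha$. The last equality in (T2) also shows that $R_\alpha$ is *total*: every choice of inputs from the appropriate parts extends to a member of $R_\alpha$.

*The set $Q$.* Join $a\in\Delta_i$ to $b\in\Delta_j$ when $(a,b)\in R_{A_i=A_j}$. By reversal, this defines an undirected graph. By totality, each vertex has a neighbour in every other part. By uniqueness, two neighbours of a vertex are adjacent whenever they lie in different parts.

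Suppose that $a,b\in\Delta_i$ have a common neighbour $c\in\Delta_j$. Any neighbour of $a$ outside $\Delta_j$ is adjacent to $c$, and hence to $b$. In particular, $a$ and $b$ have a common neighbour in a third part. Repeating the argument with that neighbour covers the neighbours of $a$ in $\Delta_j$. By symmetry, $a$ and $b$ have the same neighbours.

It follows that every path $a,c,b,d$ can be shortened. If $a$ and $b$ lie in different parts they are adjacent, and otherwise $a$ is adjacent to $d$. Thus connected vertices are at distance at most 2, and they are adjacent if they lie in different parts.

Let $Q$ be the set of connected components, and let $h$ send each vertex to its component. Every component meets every part. This proves the assertion for atoms of the first form.

*The operations.* Let $\omega$ have arity $n$. Consider sequences $(a_1,\dots,a_n;b)$ of vertices lying in distinct parts among $\Delta_1,\dots,\Delta_N$. Such a sequence determines an atom $\alpha$ with symbol $\omega$, whose output corresponds to the part of $b$. Call the sequence *good* if it belongs to $R_\alpha$.

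By substitution, goodness is preserved when one entry moves to a vertex of the same component in an unoccupied part. Since $N\geq n+2$, an unoccupied part always exists. Such moves lead from any sequence to any other with the same components. To see this, place the entries at their targets one by one, first moving the occupant of the target part, if there is one, to an unoccupied part. Entries already placed are never disturbed, because the targets lie in distinct parts.

Hence goodness depends only on $(h(a_1),\dots,h(a_n);h(b))$, and so defines a relation on $Q$. This relation is total. It is also single-valued: two good sequences with the same input components can be given identical inputs and outputs in different parts, and then uniqueness applies. We interpret $\omega$ as the resulting operation. □

*Proof of Theorem 5.1(b).* Let $f$ be a normalized counterexample, and let $\sigma$ fail at the value $b_e$ of $B_e$. By (2), $f(a_0,b_e)=f(a_0)f(b_e)$ for every value $a_0$ of $A_0$. If $f(b_e)$ were zero, both sides of (1) for $\sigma$ would vanish at $b_e$. Hence $f(b_e)\ne0$.

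Choose values with nonzero marginals for the other selectors, and apply Lemma 4.1. We obtain a solution in which $e$ satisfies $A_0\perp\!\!\!\perp A_1\mid A_2$ and $A_0\perp\!\!\!\perp A_2\mid A_1$, but not $A_0\perp\!\!\!\perp A_1\mid\emptyset$. Take $Q$ and $h$ from Lemma 5.2.

*Identities.* Let $p$ be the table of the identity $\tau=\tau'$. Given $\gamma_1,\dots,\gamma_k\in Q$, choose $t_i\in\Delta_i$ with $h(t_i)=\gamma_i$. By (T4), $p(t_1,\dots,t_k)\neq0$, so this tuple extends to some $t\in\|p\|$. The image of $t$ under $h$ satisfies $\Pi(\tau,\tau')$ and $A_N=A_{N-1}$. Hence $\tau$ and $\tau'$ agree at $(\gamma_1,\dots,\gamma_k)$.

*Equalities in law.* Define

$$\mu_i(\gamma)=\sum_{a\in\Delta_i,\ h(a)=\gamma}v^{\downarrow A_i}(a).$$

Each $\mu_i$ sums to 1. Let $p,q$ be the tables of $\tau\approx\tau'$. Every $t\in\|p\|$ lies in $\|u\|$ and satisfies $h(t_N)=\tau(h(t_1),\dots,h(t_k))$. Summing $p(t)$ over those $t\in\|p\|$ with $h(t_N)=\gamma$ gives

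$$\sum_{a\in\Delta_N,\ h(a)=\gamma}p^{\downarrow A_N}(a)=\sum_{\substack{x\in\Delta_1\times\dots\times\Delta_k\\ \tau(h(x_1),\dots,h(x_k))=\gamma}}p^{\downarrow I}(x).$$

Since $p^{\downarrow I}=\prod_{i=1}^kv^{\downarrow A_i}$, the right-hand side is the law of $\tau$ at $\gamma$. The same computation with $q$ gives the law of $\tau'$. The two laws agree because $p^{\downarrow A_N}=q^{\downarrow A_N}$.

*The order.* Suppose that $|Q|=1$. We use the familiar argument for the intersection axiom. By (T2), (T6) and Lemma 5.2, the entries $e(a_1)$, $e(a_2)$ and $e(a_1,a_2)$ are nonzero for all $a_1\in\Delta_1$ and $a_2\in\Delta_2$. The two statements holding in $e$ then give

$$\frac{e(a_0,a_1)}{e(a_1)}=\frac{e(a_0,a_1,a_2)}{e(a_1,a_2)}=\frac{e(a_0,a_2)}{e(a_2)}.$$

So there is a function $\kappa$ with $e(a_0,a_1)=\kappa(a_0)e(a_1)$ for all $a_1\in\Delta_1$. For $a_1\notin\Delta_1$, both sides of this equality vanish by (T2) and (T6). Summing over $a_1$ gives $\kappa(a_0)=e(a_0)$. Thus $A_0\perp\!\!\!\perp A_1\mid\emptyset$ holds in $e$, a contradiction. □

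## 6. UNDECIDABILITY

McKenzie [10] proved that it is undecidable whether given identities have a nontrivial finite model. Since Theorem 5.1(a) requires odd order, we derive a suitable version from the following result.

**Theorem 6.1.** (Slobodskoi [12]) No algorithm decides, given a finite group presentation and a word $w$, whether $w$ is mapped to the identity by every homomorphism into a finite group.

Call an instance *positive* if the answer is yes. The other instances can be enumerated by searching through finite groups. Hence the positive instances are not recursively enumerable.

**Theorem 6.2.** For every field $F$, the set of implications in $\mathrm{Val}_1(F)$ with exactly one unconditional premise is not recursively enumerable. In particular, the implication problem for normalized functions over $F$ is undecidable, and it has no sound and complete recursively enumerable system of inference rules.

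*Proof.* Given a presentation and a word $w$, form the following specification. Its symbols are those of rings with unit, two constants $c_s,\bar c_s$ for each generator $s$, and four constants $d_1,\dots,d_4$. Group words are read as products of constants, with $c_s$ for $s$ and $\bar c_s$ for $s^{-1}$.

There are no equalities in law. The identities are the ring axioms, the equations $c_s\bar c_s=\bar c_sc_s=1$, the equation $\rho=1$ for each relator $\rho$, and

$$d_1(w-1)d_2+d_3(w-1)d_4=1. \tag{7}$$

A model of order greater than 1 is a finite ring with $1\ne0$. The constants $c_s$ define a homomorphism into its group of units, and (7) shows that $w\ne1$ there. So the instance is not positive.

Conversely, suppose that $w$ has a nontrivial image in a group of order $m$. Use the regular representation of this group to interpret $c_s$ and $\bar c_s$ in the ring $Q$ of $m\times m$ matrices over GF(3). Then $w$ is the matrix of a permutation without fixed points. The dimension of the kernel of $w-1$ is the number of cycles, so $w-1$ has rank at least $\lceil m/2\rceil$.

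Consequently, every matrix of rank at most $\lceil m/2\rceil$ has the form $d(w-1)d'$. The identity matrix is a sum of two such matrices, so (7) can be satisfied. Taking each $\mu_i$ to be a point mass, we obtain a model of odd order $3^{m^2}$ over every field.

By Theorem 5.1, the associated implication belongs to $\mathrm{Val}_1(F)$ exactly when the instance is positive. □

**Remark 6.3.** The reduction does not depend on $F$. So Theorem 6.2 also holds for the implications that are valid for normalized functions over all fields in any given nonempty class.

## 7. DEPENDENCE ON THE FIELD

By a *polynomial system* we mean a finite system of polynomial equations with integer coefficients.

**Theorem 7.1.** There is an algorithm that turns a polynomial system into an implication with exactly one unconditional premise. For every field $F$, this implication has a normalized counterexample over $F$ if and only if the system has a solution in $F$.

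*Proof.* By introducing auxiliary unknowns, we may assume that each equation has one of the forms

$$x_i=1,\qquad x_ix_j=x_l\ \ (i\ne j),\qquad x_i+x_j=x_l.$$

This rewriting preserves solvability in every field.

We form a specification in the symbols of rings with unit. Its identities are the axioms of commutative rings, together with $1+1+1=0$ and $\xi_1^3=\xi_1$. It has an indeterminate $\xi_i$ for each unknown $x_i$, and a separate indeterminate $\eta$ for each equation of the third form. Further indeterminates are added if the ring axioms need them. The equalities in law are as follows.

| Equation | Equalities in law |
|---|---|
| $x_i=1$ | $\xi_i^2\approx1$ |
| $x_ix_j=x_l$ | $\xi_i^2\xi_j^2\approx\xi_l^2$ |
| $x_i+x_j=x_l$ | $1-(\eta-1)^2\approx\xi_i^2,\quad 1-(\eta+1)^2\approx\xi_j^2,\quad \eta^2\approx\xi_l^2$ |

Consider first models with $Q=\mathrm{GF}(3)$; the weights still lie in $F$. All terms in the table take only the values 0 and 1 in $Q$. Since laws sum to 1, two of these terms have the same law exactly when their laws agree at 1.

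Put $x_i=\mu_i(1)+\mu_i(-1)$. The first two rows then say that $x_i=1$ and $x_ix_j=x_l$. If $\nu$ is the weight function of $\eta$, the third row says that

$$\nu(1)=x_i,\qquad\nu(-1)=x_j,\qquad\nu(1)+\nu(-1)=x_l.$$

So a model on GF(3) yields a solution in $F$. Conversely, a solution yields a model on GF(3): at the points $0,1,-1$, give $\mu_i$ the values $1-x_i,\ x_i,\ 0$, and give $\nu$ the values $1-x_i-x_j,\ x_i,\ x_j$. Any other indeterminate receives a point mass.

Now let $Q$ be any model of order greater than 1. Its quotient by a maximal ideal is a field of characteristic 3 satisfying $\xi^3=\xi$, and hence is GF(3). Push the weights forward along the quotient map. The law of each term is then pushed forward too, so the equalities in law persist. We obtain a model on GF(3), and therefore a solution in $F$.

Both directions now follow from Theorem 5.1. □

**Corollary 7.2.** Let $F$ and $F'$ be fields. Then $\mathrm{Val}_1(F)\subseteq\mathrm{Val}_1(F')$ if and only if every polynomial system solvable in $F'$ is solvable in $F$.

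*Proof.* (*If*) Take a normalized counterexample over $F'$, fix its domains, and regard its entries as unknowns. Normalization and the premises are polynomial equations in them. The failure of the conclusion at a given tuple is a condition $P\ne0$, which can be written as $yP=1$ with a new unknown $y$. A solution of this system in $F$ is a normalized counterexample over $F$.

(*Only if*) Suppose that a system is solvable in $F'$ but not in $F$. Theorem 7.1 then gives an implication in $\mathrm{Val}_1(F)-\mathrm{Val}_1(F')$. □

**Example 7.3.** The equations $x^2=-1$ and $x^2=2$ show that

$$\mathrm{Val}_1(\mathbb C)\subsetneq\mathrm{Val}_1(\mathbb R)\subsetneq\mathrm{Val}_1(\mathbb Q).$$

Let $f$ be a real normalized counterexample to the implication obtained from $x^2=2$. No rational normalized function, on any finite domains, satisfies exactly the same statements as $f$.

**Example 7.4.** The equation $y\prod_{1\le i<j\le n}(x_i-x_j)=1$ is solvable exactly in the fields with at least $n$ elements. Hence a finite field $F$ is determined up to isomorphism, among all fields, by $\mathrm{Val}_1(F)$.

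For a set $P$ of primes, the field $\mathbb Q(\sqrt p:p\in P)$ contains the square root of a prime $q$ exactly when $q\in P$. So the subfields of $\mathbb R$ give continuum many different sets $\mathrm{Val}_1(F)$. By Theorem 3.2, the set $\mathrm{Val}(F)$ is the same for all of them.

## 8. CLOSING NOTE

For conditional independence over a field $F$, the possible extensions of Theorem 1.1 are as follows.

| Functions | Unconditional premises | Valid implications |
|---|---|---|
| arbitrary | any number | generated by symmetry and decomposition |
| normalized | none | generated by symmetry and decomposition |
| normalized | exactly one | not recursively enumerable, and dependent on $F$ |

Three questions are not settled by our arguments.

- Lemma 3.1 uses three values per variable. Which implications are valid over a field when all variables are binary?
- Malvestuto [9] also studies *decomposability*, which is stronger than (1) over a field. Lemma 4.2 does not apply to it. Does Theorem 7.1 have an analogue for this notion?
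- Lemma 4.2 uses subtraction, so it says nothing about metric semifields. Is there an algebraic criterion, like Corollary 7.2, for two metric semifields to have the same valid implications?

## REFERENCES

[1] T. Barlag, M. Hannula, J. Kontinen, N. Pardal, and J. Virtema: Unified foundations of team semantics via semirings. In: Proc. 20th International Conference on Principles of Knowledge Representation and Reasoning, 2023, pp. 75–85.

[2] T. Boege: The Gaussian Conditional Independence Inference Problem. PhD Thesis, Otto-von-Guericke-Universität Magdeburg, 2022.

[3] A. P. Dawid: Statistical causality from a decision-theoretic perspective. arXiv:1405.2292, 2014.

[4] M. Hannula: Conditional independence on semiring relations. In: Proc. 27th International Conference on Database Theory, LIPIcs 290, 2024, pp. 20:1–20:20.

[5] C. Herrmann: On the undecidability of implications between embedded multivalued database dependencies. Inform. and Comput. *122* (1995), 221–235. Corrigendum: *204* (2006), 1847–1851.

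[6] L. Kühne and G. Yashfe: On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

[7] C. T. Li: Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461, 2022.

[8] F. M. Malvestuto: The sum-product algorithm: algebraic independence and computational aspects. Kybernetika *49* (2013), 4–22.

[9] F. M. Malvestuto: Equivalence of compositional expressions and independence relations in compositional models. Kybernetika *50* (2014), 322–362.

[10] R. McKenzie: On spectra, and the negative solution of the decision problem for identities having a finite nontrivial model. J. Symbolic Logic *40* (1975), 186–196.

[11] N. E. Mnëv: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Topology and Geometry – Rohlin Seminar, Lecture Notes in Math. 1346, Springer, 1988, pp. 527–543.

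[12] A. M. Slobodskoi: Undecidability of the universal theory of finite groups. Algebra i Logika *20* (1981), 207–230.

[13] M. Studený: Conditional independence relations have no finite complete characterization. In: Trans. 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, Vol. B, Kluwer, 1992, pp. 377–396.
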